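# Design-Based Backtesting for Multi-arm Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based inference for multi-arm bandits estimates what each fixed arm would have earned on the units of an experiment, without a model for the rewards. We ask whether one can also estimate what a *learning algorithm* would have earned on those units. Consider a two-arm softmax bandit that explores for a fraction $b$ of $T$ rounds and then follows the sample means with inverse temperature $\beta$. We show that the minimax error is of order $\min\{1,e^{(\kappa(b)+o(1))\beta}/\sqrt T\}$, where $\kappa(b)=1-b$ for $b\ge 1/4$ and $\kappa(b)=\frac34+\frac14\log\frac1{4b}$ otherwise. A fair-coin experiment attains this error. The lower bound covers every adaptive experiment, including running the bandit itself. With $iid$ rewards the error is $O(1/\sqrt T)$ for every $\beta$, so the exponential factor is the price of dropping stationarity. We also show that, after such an exploration period, Thompson sampling and $\epsilon$-greedy cannot be backtested consistently, whereas EXP3 with a fixed exploration rate can be backtested at the parametric rate.

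## 1 Introduction

Organizations that consider replacing an A/B test with a multi-arm bandit (MAB) often begin with a backtest. They use the log of a randomized experiment to estimate what the bandit would have earned. Standard methods treat the units as independent and identically distributed ($iid$), so that one unit can stand in for another (Li et al., 2011; Dudík et al., 2012; Praharaj et al., 2026). This is hard to justify when rewards have trends or seasonal patterns.

Ham et al. (2023) avoid the $iid$ assumption by holding all potential outcomes fixed and using only the randomness of the assignments. Their estimands are the average rewards of single arms and the differences between them. These are the earnings of agents that never learn. The agent in their examples does learn: it explores for the first 10% of the rounds and then favors arms with larger sample means. Can the earnings of such an agent be estimated in the same model-free way?

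The difficulty is that the agent's later actions depend on rewards that the experiment did not reveal. For a smooth rule with slope $\beta$, one might expect this to inflate the usual $1/\sqrt T$ error by a factor of about $\beta$. We show that the inflation is exponential in $\beta$, even when all assignment probabilities are bounded away from zero and one. The cause is a time trend shared by both arms.

Our main contribution is to determine this exponential rate exactly, over all estimators and all experimental designs (Section 3). Section 2 defines the estimand and an estimator that attains the rate. Section 4 treats Thompson sampling, UCB and EXP3, and Section 5 compares our results with earlier work.

## 2 Setup: Estimands and Estimation

### 2.1 Design-Based Backtesting

A *table* $\mathbf Y$ is a fixed array of potential outcomes $Y_t(w)\in[0,1]$, for $t=1,\dots,T$ and $w=0,\dots,K-1$. In round $t$ an agent draws an arm $W_t$, using the past data, and observes only $Y_t=Y_t(W_t)$. Following Ham et al. (2023), write $Q_t(w)=t^{-1}\sum_{j\le t}Y_j(w)$. Our estimand is the *value* of an algorithm $\mathcal A$ on the table,
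$$V=V(\mathcal A,\mathbf Y):=E_{\mathcal A}\Big[\frac1T\sum_{t=1}^T Y_t(W_t)\Big].$$
The expectation is over the algorithm's actions only. If $\mathcal A$ always plays $w$, then $V=Q_T(w)$.

A *backtest* consists of a logging design, which is any sequential rule for choosing one arm per round, and an estimator $\hat V$ computed from the resulting data. Both may depend on $\mathcal A$ and $T$. The minimax error is
$$\mathcal R_T(\mathcal A):=\inf_{\text{backtests}}\ \sup_{\mathbf Y}\ E\,|\hat V-V(\mathcal A,\mathbf Y)|.$$

### 2.2 Softmax Bandits

Until Section 4.2 we take $K=2$. Fix $b\in(0,1)$ and let $n=\lfloor bT\rfloor$. Let $p_t$ be the conditional probability of playing arm 1 in round $t$. Let $\bar D_t$ be the sample mean of arm 1 minus that of arm 0 after $t$ rounds, where an empty mean is zero. For $\beta\ge0$, the algorithm $\mathcal A_\beta$ uses
$$p_t=\tfrac12\quad(t\le n),\qquad p_t=\phi(\beta\bar D_{t-1})\quad(t>n).\tag{1}$$
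This has the structure of Example 2 of Ham et al. (2023), with a difference of sample means in place of a ratio and with adjustable strength. Link-function rules of this kind are also familiar from clinical trial design (Bandyopadhyay and Biswas, 2001).

**Assumption 1** (Smooth link with a floor). The log-odds $\psi=\log\{\phi/(1-\phi)\}$ is odd, bounded, and concave on $[0,\infty)$. It has a bounded continuous second derivative, and $\psi'(0)=1$.

An example is softmax mixed with uniform exploration, $\phi(x)=\frac12+\frac a2\tanh\frac{x}{2a}$ with $0<a<1$. The assumption implies $0\le\psi'\le1$ and $|x\psi'(x)|\le|\psi(x)|$. It keeps every $p_t$ away from zero and one, whatever the value of $\beta$.

### 2.3 Estimation

Run a fair-coin experiment and form the inverse propensity estimates $\hat Y_t(w)=2\cdot\mathbf 1\{W_t=w\}Y_t$. Our estimator simulates an agent that splits each unit between the arms:
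$$\hat N_t(w)=\sum_{j\le t}\hat p_j(w),\qquad \hat A_t(w)=\sum_{j\le t}\hat p_j(w)\hat Y_j(w),\qquad \hat V=\frac{\hat A_T(0)+\hat A_T(1)}T.\tag{2}$$
Here $\hat p_t(1)=1-\hat p_t(0)$ is computed from (1), with $\hat A_{t-1}(w)/\hat N_{t-1}(w)$ in place of the sample means.

To describe its error, rescale time and put $y_w(s)=Y_{\lceil sT\rceil}(w)$. Any measurable $p:[b,1]\to[0,1]$ drives a *path*. With $p_1=p$ and $p_0=1-p$, its state is
$$N_w(s)=\frac b2+\int_b^s p_w,\qquad A_w(s)=\frac b2Q_n(w)+\int_b^s p_wy_w.$$
Write $m_w=A_w/N_w$ for the arm means, $D=m_1-m_0$ for their difference, and $m=(A_0+A_1)/s$ for the pooled running mean. The *exact path*, marked by $\circ$, is the unique path with $p=\phi(\beta D)$. Its *total rise* up to time $s$ is
$$G(s):=\int_b^s\max\{\dot m^\circ,0\},$$
where a dot denotes $d/ds$.

**Lemma 2.1** (Error of the estimator). *Under Assumption 1 there is $C=C(b,\phi)$ such that, for every table, every $\beta\ge0$ and every $T\ge C$,*
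$$|V-m^\circ(1)|+E\,|\hat V-m^\circ(1)|\le\frac C{\sqrt T}\exp\{\beta G(1)+C\sqrt\beta\}.$$

The proof is in Appendix A. At leading order, the exponent depends on the table only through the upward movement of the pooled mean.

## 3 Minimax Backtesting Error for Softmax Bandits

### 3.1 The Exact Exponential Rate

Define
$$\kappa=\kappa(b):=\begin{cases}1-b,& b\ge1/4,\\[2pt] \dfrac34+\dfrac14\log\dfrac1{4b},& b<1/4.\end{cases}$$

**Theorem 3.1** (Design-based backtesting of softmax bandits). *Suppose Assumption 1 holds, and fix $\rho\in(0,\kappa)$. There are positive constants $c,C,T_0$, depending only on $b,\phi,\rho$, such that for all $T\ge T_0$ and all $\beta\ge0$,*
$$c\,\min\Big\{1,\frac{e^{(\kappa-\rho)\beta}}{\sqrt T}\Big\}\ \le\ \mathcal R_T(\mathcal A_\beta)\ \le\ \min\Big\{1,\frac{C\,e^{\kappa\beta+C\sqrt\beta}}{\sqrt T}\Big\}.$$
*The nontrivial upper bound is achieved by the fair-coin design with the estimator (2).*

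The upper bound is proved in Appendix A and the lower bound in Appendices B–D. We make three remarks.

First, the theorem gives a sharp threshold. If $\beta=\theta\log T$ with $\theta<1/(2\kappa)$, the minimax error is $T^{\kappa\theta-1/2+o(1)}$. If $\liminf\beta/\log T>1/(2\kappa)$, no backtest is uniformly consistent.

Second, the lower bound also applies to the worst-case expected length of any confidence interval for $V$ that has coverage $1-\alpha>7/8$ on every table. The constant $c$ then depends on $\alpha$ as well (see Appendix B.1).

Third, the exponential factor disappears when the rows of the table are $iid$. Let the arm means be $\mu_0$ and $\mu_0+\Delta$. Since $x\phi'(x)$ is bounded,
$$|\Delta|\,|\phi(\beta z)-\phi(\beta\Delta)|\le C|z-\Delta|\quad\text{for all }z\text{ and }\beta.$$
For $t\ge n$ we have $E|\bar D_t-\Delta|\le C/\sqrt T$. Hence $V$ is within $C/\sqrt T$, in expectation, of $\mu_0+\Delta\{b/2+(1-b)\phi(\beta\Delta)\}$. This expression is Lipschitz in $(\mu_0,\Delta)$ uniformly in $\beta$, so the plug-in estimator has error $O(1/\sqrt T)$ at every temperature.

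### 3.2 Amplification by a Common Trend

The following informal explanation is made rigorous in Appendix C. Suppose that after exploration both arms pay the same reward in each round. If that reward is above the running mean, the arm that is played more absorbs the improvement faster, and so it is played still more.

Let $q=(N_1-N_0)/s$ be the imbalance, and let a prime denote differentiation in $\log s$. Near $q=0$ the exact path obeys, to first order,
$$q''+(2-\beta m')q'+q=0.$$
Without a trend this oscillator is critically damped. A rise of the pooled mean by $\Delta m$ multiplies a perturbation by about $e^{\beta\Delta m}$. A later fall erases the gap in sample means, but the imbalance in counts survives and seeds the next rise. Thus rises accumulate and falls do not cancel them. The constant $\kappa(b)$ is the largest total rise that a running mean of $[0,1]$ rewards can have on $[b,1]$.

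**Example 1** (Ten percent exploration). For $b=0.1$ we have $\kappa\approx0.979$, so the threshold is $\beta\approx0.511\log T$. A nondecreasing common trend has total rise at most $1-b=0.9$, so it is not the worst case. Our least favorable tables pay almost nothing during exploration. They then pay one until $0.2T$, alternate between blocks of zeros and ones until $0.5T$, and pay one afterwards, apart from a short late window where the arms differ.

## 4 Other Multi-arm Bandit Algorithms

### 4.1 Thompson Sampling, Greedy Rules and UCB

Consider a two-arm algorithm that flips a fair coin for $n$ rounds and afterwards uses the data only through each arm's number of pulls and reward sum. Call it *$(L,r_*)$-decisive* if, after exploration, it plays the arm with the larger sample mean with probability at least $(1+r_*)/2$ whenever $|\bar D_{t-1}|\ge L/\sqrt T$ and both arms have at least $bT/4$ pulls.

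**Theorem 4.1** (Decisive algorithms). *For $r_*\in(0,1]$ there are $c,T_0>0$, depending only on $b$ and $r_*$, such that every $(L,r_*)$-decisive algorithm with $T\ge T_0$ and $1\le L\le c\sqrt T$ has $\mathcal R_T(\mathcal A)\ge c/L$.*

The proof is in Appendix B. Greedy, $\epsilon$-greedy, and Gaussian or Beta Thompson sampling are decisive with constant $L$. For Thompson sampling this follows from Chebyshev's inequality, because the posterior variances are $O(1/T)$. None of these algorithms can therefore be backtested consistently. UCB1 is decisive with $L=O(\sqrt{\log T})$, so its minimax error is at least $c/\sqrt{\log T}$.

### 4.2 Inverse Propensity Weighted Bandits

The amplification can be avoided if the algorithm itself weights by inverse propensities. For $K$ arms, $\beta>0$ and $\gamma\in(0,1]$, define
$$Z_t(w)=\frac1T\sum_{j\le t}\frac{\mathbf 1\{W_j=w\}Y_j}{p_j(w)},\qquad F(z)=\frac{1-\gamma}\beta\log\Big(\frac1K\sum_we^{\beta z_w}\Big)+\frac\gamma K\sum_wz_w.$$
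EXP3 (Auer et al., 2002), with learning rate $\beta/T$ and exploration rate $\gamma$, draws its arm from the probability vector $p_t(\cdot)=\nabla F(Z_{t-1})$.

**Theorem 4.2** (Backtesting EXP3). *Let $\hat Q_T$ be the vector of inverse propensity estimates of $Q_T(w)$ from a uniformly randomized experiment. For every table,*
$$E\,|F(\hat Q_T)-V(\mathrm{EXP3},\mathbf Y)|\le\frac{2K}{\sqrt{\gamma T}}+\frac{\beta K^2}{8\gamma^2T}.$$

This follows from the usual potential argument for EXP3 (Appendix E), and we include it for contrast. For fixed $K$ and $\gamma$, the parametric rate survives up to $\beta$ of order $\sqrt T$. With sample means, even consistency is lost at order $\log T$.

## 5 Comparison with Related Works

Ham et al. (2023) and Li and Zhao (2026) develop design-based inference for estimands that are linear in the table. The value of a learning algorithm is nonlinear in the table, and we know of no earlier minimax rate for it in this framework. Replay and its refinements (Li et al., 2011; Dudík et al., 2012) and the simulation-based intervals of Praharaj et al. (2026) do target learning algorithms, but they rely on stationary rewards.

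The closest negative result is Proposition 3.1 of Zhang et al. (2024). In a two-period nonstationary example, they show that the realized average reward of $\epsilon$-greedy or Thompson sampling does not converge to its expectation. Theorem 4.1 uses their idea of a tie followed by a treatment effect, and extends the conclusion to all estimators and logging designs.

That work and Zhang et al. (2022) recover regular inference for smooth allocation rules with a fixed number of updates. Theorem 3.1 determines how much smoothness is needed when the rule updates continually and the table is arbitrary. A single tie yields only a lower bound of order $\beta/\sqrt T$.

Time trends are a known source of bias in response-adaptive trials (Villar et al., 2018). Approximating a random process by a differential equation goes back to Kurtz (1970), and a routine Gronwall argument would give our upper bound with an unspecified constant in place of $\kappa$. Escape from an unstable equilibrium in logarithmic time is also classical (Kifer, 1981), and our lower bound chains together Le Cam's two-point argument. The new ingredients are identity (5), which reduces the growth of errors on every table to the rise of one pooled mean, and the matching construction.

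Our sharp constant is proved for two arms and a fixed $b>0$. We do not determine it for $K\ge3$, and we do not identify the subexponential factor in Theorem 3.1.

## A Proof of Lemma 2.1 and the Upper Bound

In the appendices, $c$ and $C$ are positive constants that may change from line to line. They depend only on $b$, $\phi$ and quantities declared fixed. Differential equations hold almost everywhere, and $T$ is large.

### A.1 Proof of Lemma 2.1

**Step 1: Runs are perturbed paths.** Take any algorithm that flips a fair coin for $n$ rounds, and consider the path driven by its realized probabilities $p(s)=p_{\lceil sT\rceil}$. Put
$$\varepsilon(s)=\bar D_{\lceil sT\rceil-1}-D(s),\qquad \eta=\sup_{b<s\le1}|\varepsilon(s)|.$$
After $\lceil sT\rceil-1$ rounds, the number of pulls and the reward sum of arm $w$ differ from $TN_w(s)$ and $TA_w(s)$ by $O(1)$ plus martingales with bounded increments. Since $N_w\ge b/2$ and sample means are bounded, Doob's inequality gives
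$$E\eta\le C_1/\sqrt T,\qquad V=E\,m(1)+O(1/T),\tag{3}$$
with $C_1=C_1(b)\ge1$. For $\mathcal A_\beta$ the path satisfies
$$p=\phi(\beta(D+\varepsilon)).\tag{4}$$

The same argument applies to the path driven by $\hat p_t(1)$, because these weights are predictable and $\hat Y_t(w)$ is conditionally unbiased. That path satisfies (4) with $E\eta\le C/\sqrt T$, and $E|\hat V-m(1)|\le C/\sqrt T$.

Since $|m(1)-m^\circ(1)|\le\sup|p-p^\circ|$, it remains to prove that every path satisfying (4) has
$$\sup|p-p^\circ|\le\eta\,e^{\beta G(1)+C_2\sqrt B},\qquad B:=1+\beta,$$
for a constant $C_2$.

**Step 2: The growth rate.** Put $a_w=(y_w-m_w)/N_w$. Then $\dot m_w=p_wa_w$ and $\dot D=p(a_0+a_1)-a_0$. In the rest of this step all quantities refer to the exact path. Let $x=\beta D$ and $\pi=N_1/s$, and define
$$\lambda:=\beta\phi'(x)(a_0+a_1)=\beta\psi'(x)\{(1-p)\dot m_1+p\dot m_0\},$$
where we used $\phi'=\psi'\phi(1-\phi)$. Because $m_1=m+(1-\pi)D$ and $m_0=m-\pi D$, the expression in braces equals $\dot m+(1-p-\pi)\dot D-\dot\pi D$. Therefore
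$$\lambda=\beta\psi'(x)\dot m+\frac d{ds}\{\log p-\pi\psi(x)\}+\dot\pi\{\psi(x)-x\psi'(x)\}.\tag{5}$$
Both expressions in braces in (5) are bounded, $|\dot\pi|\le1/b$, and $0\le\psi'\le1$. Hence, for all $u\le v$,
$$\int_u^v\lambda\le\beta\{G(v)-G(u)\}+C.\tag{6}$$

**Step 3: Comparing the paths.** Let $\xi=D-D^\circ$, and let $z$ be the distance between the two states in the maximum norm. Both vanish at $b$. The functions $D$ and $a_w$ are bounded and Lipschitz in the state, so $|\xi|\le Cz$. Also $|p-p^\circ|\le B(|\xi|+\eta)$.

As long as $|\xi|\le B^{-2}$, we have $B^2\xi^2\le Cz$, and Taylor's theorem gives
$$\dot\xi=\lambda\xi+O(z+B\eta),\qquad z(v)\le B\int_b^v(|\xi|+\eta).$$
By variation of constants and (6),
$$|\xi(v)|\le C\int_b^ve^{\beta\{G(v)-G(u)\}}\{z(u)+B\eta\}\,du.$$
Since $G$ is nondecreasing, the function $\Theta=e^{-\beta G}(\sqrt B|\xi|+z)$ satisfies
$$\Theta(v)\le CB^{3/2}\eta+C\sqrt B\int_b^v\Theta.$$
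Gronwall's inequality gives $\Theta\le CB^{3/2}\eta\,e^{C\sqrt B}$.

Choose $C_2$ large. If $\eta e^{\beta G(1)+C_2\sqrt B}\le1$, this bound keeps $|\xi|$ below $B^{-2}/2$. It then holds on all of $[b,1]$ and yields the claim of Step 1. Otherwise that claim is trivial. ∎

### A.2 The Largest Total Rise

Every pooled mean solves $s\dot m=y-m$, where $y=p_0y_0+p_1y_1\in[0,1]$. The following lemma and Lemma 2.1 therefore give the upper bound in Theorem 3.1.

**Lemma A.1.** *If $m(b)\in[0,1]$ and $s\dot m=y-m$ with $y\in[0,1]$, then $\int_b^1\max\{\dot m,0\}\le\kappa$. Values arbitrarily close to $\kappa$ are attained with $m(b)\in(0,1/5)$ and a $\{0,1\}$-valued step function $y$ whose first and last values are one.*

*Proof.* Let $f=1-m$. We have $\max\{y-m,0\}\le yf$, with equality when $y\in\{0,1\}$. So the total rise is at most
$$J=\int_b^1\frac{yf}s\,ds=\int_b^1\frac{f(1-f)}s\,ds+\frac{f(b)^2-f(1)^2}2.$$
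Since $sf(s)=bf(b)+\int_b^s(1-y)$, the first expression increases with $f(b)$ for fixed $y$. We may thus take $f(b)=1$. The second expression is then concave in $f$.

If $b\ge1/4$, let $y^*\equiv1$, so that $f^*=b/s$. If $b<1/4$, let $y^*=1/2$ on $[2b,1/2]$ and $y^*=1$ elsewhere. Then $f^*$ equals $b/s$, $1/2$ and $1/(4s)$ on the three successive intervals. In both cases $J^*=\kappa$. Concavity and Fubini's theorem give
$$J-J^*\le\int_b^1H\,(y^*-y),\qquad H(s):=\int_s^1\frac{1-2f^*(v)}{v^2}\,dv-f^*(1).$$

On the final interval, $f^*=a/s$ with $a=\max\{b,1/4\}$, and so $H=(s-s^2-a)/s^2\le0$. If $b<1/4$, it follows that $H=0$ on $[2b,1/2]$ and $H\le0$ on $[b,2b]$. Thus $H\le0$ everywhere, and $y^*=1$ wherever $H\ne0$. This proves $J\le\kappa$.

For the last claim, replace the value $1/2$ by a fine alternation of zeros and ones, and let $m(b)\downarrow0$. Then $f\to f^*$ uniformly, so $J\to\kappa$. ∎

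## B Indistinguishable Tables and Proof of Theorem 4.1

### B.1 Hiding a Gap from Every Logging Design

Fix $\mu\in(0,1/5)$. Choose an amplitude $a\in(0,1]$ and all rewards after round $n$. For $k=(k_0,k_1)$, let $\Pi(k)$ be the uniform distribution over arrangements of the first $n$ rows in which $k_w$ rows pay $a$ on arm $w$ and zero on the other arm, and the remaining rows pay nothing.

The algorithms of Sections 2.2 and 4.1 treat these rows symmetrically. Their value is therefore a constant $V(k)$ on the support of $\Pi(k)$.

**Lemma B.1.** *Let $1\le L\le c\sqrt T$. For every logging design there are $k^-$ and $k^+$ with*
$$k_w^\pm/n=\mu+O(L/\sqrt T),\qquad \pm(k_1^\pm-k_0^\pm)/n\ge L/\sqrt T,$$
*such that every estimator has worst-case error at least $c\,|V(k^+)-V(k^-)|/L$. The constants depend only on $b$ and $\mu$.*

*Proof.* Let $j=\lceil c_0\sqrt n\rceil$ for a small constant $c_0$, and consider any $k$ with $\mu n/2\le k_0,k_1\le n/4$. Let $E_w$ be the event that, in the first $n$ rounds, the design plays arm $w$ and observes zero at least $n/4$ times. At least $n/2$ rows pay nothing, so one of $E_0,E_1$ has probability at least $1/2$ under $\Pi(k)$.

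Suppose it is $E_0$, and put $k'=(k_0,k_1+j)$. We generate the data as follows. First choose the $k_0$ rows that pay on arm 0. Independently shuffle a list of $n-k_0$ values, of which $k_1$ equal $a$ and the rest are zero. Whenever the design plays arm 1 on one of the other $n-k_0$ rows, give it the next value on the list. By exchangeability this produces the correct law. On $E_0$, at most the first $n-k_0-\lceil n/4\rceil$ values are read.

If the list has $i$ nonzero values, the number $H_i$ of them in that initial part is hypergeometric with variance of order $n$. Its point probabilities are at most $C/\sqrt n$ by Stirling's formula. The family has a monotone likelihood ratio, so the total variation distance between $H_i$ and $H_{i+1}$ is the largest difference of their distribution functions. The natural coupling has $H_i\le H_{i+1}\le H_i+1$, so this distance is at most $C/\sqrt n$.

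Given $H_i$, the initial part is uniformly ordered. For small $c_0$, we can thus couple the initial parts under $k$ and $k'$ to agree with probability at least $3/4$. Using the same remaining randomness, the entire data sets then agree with probability at least $1/4$. The worst-case error is consequently at least $|V(k)-V(k')|/8$. If instead $E_1$ has probability at least $1/2$, the same argument applies to $k'=(k_0-j,k_1)$.

Either move increases $k_1-k_0$ by $j$. Start from $k_1^-=\lfloor\mu n\rfloor$ and $k_0^-=k_1^-+\lceil nL/\sqrt T\rceil$. After $O(L)$ moves we reach a suitable $k^+$, and the triangle inequality finishes the proof. ∎

In the same coupling, an interval with coverage $1-\alpha$ contains both $V(k)$ and $V(k')$ with probability at least $1/4-2\alpha$. So the lemma, and every lower bound derived from it, also holds for expected interval length when $\alpha<1/8$.

### B.2 Turning a Lead into Reward

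For any path put $r=2p-1$ and $q=(N_1-N_0)/s$. From now on, a prime on a function of time denotes $s\,d/ds$. Then $q(s)=s^{-1}\int_b^sr$, so $|q|\le1-b$, and
$$q'=r-q,\qquad D'=\frac{1+r}{1+q}(y_1-m_1)-\frac{1-r}{1-q}(y_0-m_0).\tag{7}$$
A *payoff window* is an interval $I=[s_1,s_1+d]$ on which $y_1=1$ and $y_0=1-d$. Rounding its endpoints to whole rounds changes its length by $O(1/T)$.

**Lemma B.2.** *Fix $r_*,c_*>0$, and let $d,\omega>0$ be sufficiently small. Suppose $m(b)\le1/2$. Suppose also that on $I$ we have $|\varepsilon|\le\omega$ and, for either choice of sign,*
$$\pm(D+\varepsilon)\ge\omega\ \Longrightarrow\ \pm r\ge r_*\ \text{ and }\ \pm(r-q)\ge c_*.$$
*If $\pm D(s_1)\ge3\omega$, then $\pm r\ge r_*$ throughout $I$.*

*Proof.* We always have $1-m\ge b/2$ and $|m_w-m|\le|D|$. When $2\omega\le\pm D\le3\omega$, equation (7) gives
$$\pm D'=\pm\frac{2(1-m)(r-q)}{1-q^2}+O(\omega+d)\ge bc_*-O(\omega+d)>0.$$
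Hence $\pm D$ never falls below $3\omega$. ∎

We use the lemma as follows. Suppose two tables agree after round $n$, and their arms differ after that round only on $I$. Suppose the lemma applies to them with opposite signs, each time with probability at least $1-r_*/4$. Then $\pm Er\ge r_*/2$ on $I$, where the reward rate is $1-d/2+dr/2$. By (3), the values satisfy
$$|V^+-V^-|\ge d^2r_*/2-|m^+(b)-m^-(b)|-O(1/T).\tag{8}$$

### B.3 Proof of Theorem 4.1

Put $L_0=8C_1/r_*$ and $\omega=\max\{L,L_0\}/\sqrt T$. Place a payoff window at $s_1=b$, with a small fixed $d\le br_*/2$, and set all later rewards to zero. On the window, $|q|\le r_*/2$.

Apply Lemma B.1 with $\mu=1/10$, $a=1$, and $3\omega\sqrt T$ in place of $L$. The resulting tables have $\pm D(b)\ge3\omega$. By (3), Markov's inequality and the law of large numbers, with probability at least $1-r_*/4$ we have $\eta\le\omega$ and both arms have at least $bT/4$ pulls after exploration.

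On that event Lemma B.2 applies with $c_*=r_*/2$. By (8), $|V(k^+)-V(k^-)|\ge c$ when $\omega$ is small enough. Lemma B.1 gives $\mathcal R_T\ge c/L$. ∎

## C Growth under a Common Trend

Fix a *schedule*, meaning an initial level $m(b)=\mu$ and a step function $y$ as in the last claim of Lemma A.1. Call the maximal intervals with $y=1$ *rises* and those with $y=0$ *falls*.

In this appendix $m(b)=\mu+o(1)$ and $y_0=y_1=y$, with switching times rounded to whole rounds. Here $o(1)$ refers to $\beta,T\to\infty$. Then $m$ does not depend on $p$, and $c\le|m'|\le1$, with $m'>0$ exactly on the rises. Durations are measured in $\log s$.

Let $\chi=2\phi-1=\tanh(\psi/2)$. This function is odd, nondecreasing, and concave on $[0,\infty)$, with slope $1/2$ at zero. Consider a path satisfying (4), and put $x=\beta D$. Substituting $m_1=m+(1-q)D/2$ and $m_0=m-(1+q)D/2$ into (7) gives
$$q'=r-q,\qquad x'=\frac{2(\beta m'+qx)}{1-q^2}(r-q)-x,\qquad r=\chi(x+\beta\varepsilon).\tag{9}$$
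The system is unchanged when $q,x,\varepsilon$ all change sign, so both lemmas below have mirror images. Put $g=(1-q^2)x/2-q$.

**Lemma C.1** (Small perturbations). *Fix $\sigma>0$. Let $u$ lie in the first rise and $v$ in the $\nu$-th, and suppose $[u,v]$ spends a duration of at least $\sigma$ in each of these rises. Suppose $g(u)>0$, $|q(u)|\le g(u)$, and*
$$\Lambda:=g(u)e^{\beta\{G(v)-G(u)\}}\le e^{-\sigma\beta},\qquad \sup_{[u,v]}|\varepsilon|\le e^{-\sigma\beta}g(u).$$
*Then for large $\beta$,*
$$\beta^{-C}\Lambda\le(-1)^{\nu-1}x(v)\le C\Lambda,\qquad |q(v)|\le C|x(v)|/\beta.$$

*Proof.* Let $X=(q,g)$, $h=\beta m'-2$ and $\zeta=r-(1-q^2)x/2$. Equation (9) becomes
$$q'=g+\zeta,\qquad g'=hg-q+(h+1)\zeta,$$
and $|\zeta|\le C(\|X\|^2+\beta|\varepsilon|)$ when $X$ is small. Steps 1 and 2 concern the linear system with $\zeta=0$.

**Step 1: A rise.** Here $c\beta\le h\le\beta$. Suppose that initially $g>0$ and $R:=q/g\le1$. We have $R'=1-hR+R^2$ and $g'/g=h-R$. So both conditions persist, and $g$ grows by a factor of at least $ce^{\beta\Delta G}$, where $\Delta G$ is the increase in $G$.

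A negative $R$ becomes positive within a duration
$$\int_0^\infty\frac{dz}{1+c\beta z+z^2}=o(1),$$
and then stays positive. For $4/(c\beta)\le R\le1$ we have $R'\le-c\beta R/4$. After any fixed duration, therefore, $0<R\le C/\beta$.

**Step 2: A fall.** Here $-2\beta\le h\le-c\beta$. Suppose that initially $q>0$ and $g=g_0>0$. The ratio $S=g/q$ satisfies $S'=hS-1-S^2$, so it reaches zero within a duration $o(1)$, by the same integral. Meanwhile $q$ increases, to $q_1$ say. Integrating $g'\ge-2\beta q'-q_1$ gives $q_1\ge g_0/(3\beta)$.

Afterwards $S$ stays in $[-1,0]$, so $q\ge bq_1$. When $-1/(4\beta)\le S\le0$ we have $S'\le-1/2$. At the end of the fall, therefore,
$$q>0,\qquad g\le-\frac{q}{4\beta}\le-\frac{b\,g_0}{12\beta^2}.$$
Thus $-X$ meets the starting conditions of Step 1.

Iterating over the finitely many intervals, the linear solution started from $X(u)$ satisfies $(-1)^{\nu-1}g(v)\ge\beta^{-C}\Lambda$ and $|q(v)|\le C|g(v)|/\beta$.

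**Step 3: The remainder.** In the linear system, $(q^2+g^2)'=2hg^2\le2\beta G'\|X\|^2$. Its propagator from $s$ to $t$ therefore has norm at most $e^{\beta\{G(t)-G(s)\}}$.

Put $\Lambda(s)=\|X(u)\|e^{\beta\{G(s)-G(u)\}}$. As long as the true solution has $\|X(s)\|\le2\Lambda(s)$, the terms containing $\zeta$ are at most $C\beta^2e^{-\sigma\beta}\Lambda(s)$. By variation of constants, the distance from the linear solution obeys a bound of the same form. Hence $\|X(s)\|$ never reaches $2\Lambda(s)$ on $[u,v]$.

At $v$ the distance from the linear solution is smaller than $\Lambda$ times any fixed negative power of $\beta$. The bounds from Step 2 thus transfer to the true solution, and $x(v)=(2+o(1))g(v)$. ∎

**Lemma C.2** (Escape). *Fix $M\ge1$ with $\chi(M)\ge(1-b/2)\chi(\infty)$, and put $\delta=\chi(6M)/(48M)$. There are $\gamma_1,\gamma_2>0$ such that the following holds for large $\beta$. Suppose $[u,v]$ lies in a rise and*
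$$0<x(u)\le1,\qquad |q(u)|\le\delta x(u),\qquad \beta\sup_{[u,v]}|\varepsilon|\le\delta x(u).$$
*Until $x$ reaches $3M$, we have $\gamma_1\beta x\le x'\le\gamma_2\beta x$ and $|q|\le x/8$. Once $x$ reaches $3M$, it stays at least $3M$ on $[u,v]$.*

*Proof.* Concavity gives $8\delta z\le\chi(z)\le z/2$ on $[0,6M]$, and in particular $\delta\le1/16$.

While $x(u)/2\le x\le3M$ and $|q|\le2\delta x$, we have $x/2\le x+\beta\varepsilon\le2x$. Hence $4\delta x\le r\le x$ and $2\delta x\le r-q\le2x$. Equation (9) then gives the bounds on $x'$. So $x$ increases, and $|q|'\le x\le x'/(\gamma_1\beta)$ yields
$$|q|\le\{\delta+1/(\gamma_1\beta)\}x<2\delta x.$$
By continuity these conditions persist until $x=3M$.

Finally, $|q|\le(1-b)\chi(\infty)$ always holds. For $2M\le x\le3M$ we have $r\ge\chi(M)$, so $r-q\ge b\chi(\infty)/2$ and $x'>0$. Thus $x$ cannot fall back below $3M$. ∎

## D Proof of the Lower Bound in Theorem 3.1

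It suffices to prove the bound with $\kappa-8\rho$ in the exponent, for every fixed $\rho<\kappa/8$. By Lemma A.1, fix a schedule whose total rise exceeds $\kappa-\rho$, and let $\nu$ be its number of rises. Fix any logging design.

**Step 1: Bounded $\beta$.** Take $a=1$ and set all rewards after round $n$ to zero. Then $V(k)=(k_0+k_1)/(2T)$. A single move in the proof of Lemma B.1 gives $\mathcal R_T\ge c/\sqrt T$. This covers all $\beta$ up to any fixed constant, so we may now assume that $\beta$ is large.

**Step 2: $\beta\le\beta_2:=\log\sqrt T/(\kappa+5\rho)$.** After round $n$, let both arms follow the schedule, except that arm 0 pays zero in the last $\lceil T/\beta^2\rceil$ rounds. Let $s_1$ be the start of this final segment. Apply Lemma B.1 with $a=1$ and $L=e^{3\rho\beta}$, and consider the exact paths of the two resulting tables.

They start with $q(b)=0$ and with $\pm g(b)$ of order $\beta L/\sqrt T$. Lemma C.1 applies on $[b,s_1]$, because $\varepsilon=0$ and
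$$\Lambda\le C\beta e^{(\kappa+3\rho)\beta}/\sqrt T\le C\beta e^{-2\rho\beta}.$$
Thus $D^+(s_1)$ and $D^-(s_1)$ have opposite signs. Their distance $\xi$ satisfies
$$\xi\ge\beta^{-C}Le^{(\kappa-\rho)\beta}/\sqrt T,\qquad \beta\xi=o(1),\qquad |q^\pm(s_1)|\le C\xi.$$
The pooled means differ by $O(L/\sqrt T)$, which is at most $\xi$. Since $(m,q,D)$ determines the state, the two states at $s_1$ differ by $O(\xi)$.

The final segment has length of order $\beta^{-2}$. The equations for the state and for $D$ are $C\beta$-Lipschitz in the state. So on this segment $D^+-D^-$ changes by $O(\xi/\beta)$, while $\beta D^\pm=o(1)$. Hence $p^+-p^-$ has a constant sign there and has size at least $c\beta\xi$. The final pooled means of the exact paths therefore differ by at least
$$c\xi/\beta-CL/\sqrt T\ \ge\ 2Le^{(\kappa-2\rho)\beta}/\sqrt T=2e^{(\kappa+\rho)\beta}/\sqrt T.$$

By Lemmas 2.1 and A.1, passing from the exact paths to the true values loses at most $Ce^{\kappa\beta+C\sqrt\beta}/\sqrt T$. This is less than half of the last display. Lemma B.1 now gives
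$$\mathcal R_T(\mathcal A_\beta)\ge c\,e^{(\kappa-2\rho)\beta}/\sqrt T.\tag{10}$$

**Step 3: Large $\beta$.** Now fix new times $s_*<s_1$ in the interior of the last rise, such that the schedule has $G(s_*)>\kappa-\rho$. Define $\beta_1$ by $e^{\beta_1G(s_*)}=\sqrt T$. We show that $\mathcal R_T(\mathcal A_\beta)\ge c$ for all $\beta\ge\beta_1$. If $\beta\ge\sqrt T$, then $\mathcal A_\beta$ is $(1,\chi(1))$-decisive and Theorem 4.1 applies. So assume $\beta_1\le\beta\le\sqrt T$.

Put $r_*=(1-b/2)\chi(\infty)$ and $L_0=8C_1/r_*$. Fix $M\ge L_0$ with $\chi(M)\ge r_*$, and take $\delta,\gamma_1,\gamma_2$ from Lemma C.2. Let $a=\beta_1/\beta$. After round $n$, let the rewards be $a$ times the schedule until $s_1$, followed by a payoff window of small fixed length $d$, followed by zeros. Apply Lemma B.1 with the constant $L=L_0/\delta$.

Until $s_1$, the run of $\mathcal A_\beta$ is the run of $\mathcal A_{\beta_1}$ on the table divided by $a$. The variables $x$ and $q$ are the same in both descriptions. The total rise of the rescaled table differs from that of the schedule by $O(1/\sqrt T)$, which is negligible below.

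By (3), with probability at least $1-r_*/4$, both the error of the rescaled run until $s_1$ and the error of the actual run are at most $L_0/\sqrt T$. We work on this event and treat $k^+$, since $k^-$ is symmetric. Fix a small $\tau>0$ and follow the rescaled run through three stages.

*First stage.* We have $q(b)=0$ and $\beta_1L/\sqrt T\le x(b)\le C\beta_1/\sqrt T$, so Lemma C.2 applies from $b$. At $u=be^\tau$,
$$x(b)e^{\gamma_1\beta_1\tau}\le x(u)\le x(b)e^{\gamma_2\beta_1\tau}=o(1).$$
Since $|q(u)|\le x(u)/8$, we have $x(u)/4\le g(u)\le x(u)$ and $|q(u)|\le g(u)$. Moreover $|\varepsilon|\le e^{-\gamma_1\beta_1\tau}g(u)$ until $s_1$.

*Second stage.* Choose $v$ in the last rise with $G(v)=G(s_*)-(\gamma_2+1)\tau$. Since $0\le G(u)\le\tau$, the quantity $\Lambda$ of Lemma C.1 satisfies
$$ce^{-(\gamma_2+2)\beta_1\tau}\le\Lambda\le C\beta_1e^{-\beta_1\tau}.$$
That lemma therefore applies. It gives $|q(v)|\le C|x(v)|/\beta_1$ and
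$$e^{-(\gamma_2+3)\beta_1\tau}\le(-1)^{\nu-1}x(v)=o(1).$$

*Third stage.* For small $\tau$, the last lower bound is much larger than $\beta_1/\sqrt T$. So Lemma C.2 applies again from $v$. It shows that $(-1)^{\nu-1}x$ reaches $3M$ within a duration $(\gamma_2+4)\tau/\gamma_1$. For small $\tau$ this happens before $s_1$, and hence $(-1)^{\nu-1}x(s_1)\ge3M$.

Return to the actual run and put $\omega=M/\beta$. We have $|\varepsilon|\le L_0/\sqrt T\le\omega=o(1)$ and $(-1)^{\nu-1}D(s_1)\ge3\omega$. Lemma B.2 applies with $c_*=b\chi(\infty)/2$, and it applies with the opposite sign for $k^-$. By (8) the two values differ by a positive constant. Since $L$ is constant, Lemma B.1 gives $\mathcal R_T(\mathcal A_\beta)\ge c$.

**Step 4: The remaining range.** For $0<a\le1$ we have $V(\mathcal A_\beta,a\mathbf Y)=aV(\mathcal A_{a\beta},\mathbf Y)$. Rescaling the observations shows that $\mathcal R_T(\mathcal A_\beta)\ge a\,\mathcal R_T(\mathcal A_{a\beta})$.

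For $\beta_2<\beta<\beta_1$, take $a=\beta_2/\beta$, which is at least $(\kappa-\rho)/(\kappa+5\rho)$, and apply (10) at $\beta_2$. Since
$$\frac{(\kappa-2\rho)(\kappa-\rho)}{\kappa+5\rho}\ge\kappa-8\rho,$$
we obtain $\mathcal R_T(\mathcal A_\beta)\ge ce^{(\kappa-8\rho)\beta}/\sqrt T$. The four steps cover all $\beta\ge0$. ∎

## E Proof of Theorem 4.2

Under EXP3, $\langle\nabla F(Z_{t-1}),Z_t-Z_{t-1}\rangle=Y_t/T$. Each round changes one coordinate of $Z$ by at most $K/(\gamma T)$, and the diagonal second derivatives of $F$ lie in $[0,\beta/4]$. Since $F(0)=0$, summing Taylor expansions gives
$$\Big|F(Z_T)-\frac1T\sum_{t=1}^TY_t\Big|\le\frac{\beta K^2}{8\gamma^2T}.$$
Each coordinate of $Z_T-Q_T$ is a sum of martingale differences with total variance at most $K/(\gamma T)$. So $E\|Z_T-Q_T\|_2\le K/\sqrt{\gamma T}$. In the uniform experiment, similarly, $E\|\hat Q_T-Q_T\|_2\le K/\sqrt T$. The gradient of $F$ is a probability vector, so $F$ is 1-Lipschitz. The triangle inequality through $F(Q_T)$ completes the proof. ∎
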